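# Conditioning and Trajectory Length in Differentially Private Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many trajectories a differentially private algorithm needs to evaluate a policy to constant accuracy, when $d$ linear features represent the value function and no single trajectory dominates a feature direction. Without privacy, $O(\log d)$ trajectories suffice. With privacy the answer is $\varepsilon^{-1}\big(1+\min\{(\kappa dq)^{1/4},\sqrt d,\ d\sqrt{\kappa/q}\}\big)$, where $\kappa$ is the condition number of the features under the policy and $q$ is the trajectory length measured in discount horizons. Thus a polynomial dependence on conditioning is unavoidable when trajectories are few, and longer trajectories first raise the cost of privacy and then lower it.

## 1 Introduction

Clinical studies often follow a few patients for a long time and record many attributes of each. Before publishing an assessment of a treatment policy from such data, one would like to know how many patients privacy requires. Balle, Gomrokchi and Precup (2016) formulated this task as policy evaluation under differential privacy (DP), with a whole trajectory as the protected unit. Their two algorithms perturb a first-visit Monte Carlo fit of $d$ linear features. The error bound for their algorithm DP-LSW is proportional to a condition number of the weighted feature matrix. That factor is at least $\sqrt d$, so the bound is informative only when the number $m$ of trajectories exceeds $\sqrt d/\varepsilon$. They note that dimension-independent bounds were beyond their analysis, and that one trajectory contributes many regression targets.

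Later work suggests two improvements. Private least squares can be made independent of the condition number (Brown et al., 2024). Also, when each individual contributes a long record, the number of individuals need not grow with the dimension, either for means (Narayanan et al., 2022) or for Markov chains (Gupta et al., 2026).

We show that in policy evaluation these two improvements cannot be had together, and we find the trade-off between them. Let $\kappa$ bound the condition number of the on-policy feature covariance. For trajectories of length $T$ and discount $\gamma$, let $q=1+(1-\gamma)T$. Under the assumptions of Section 2, the following numbers of trajectories are necessary and sufficient for constant accuracy, up to logarithmic factors.

| Trajectory length | Number of trajectories |
|---|---|
| $q\le d/\kappa$ | $(\kappa dq)^{1/4}/\varepsilon$ |
| $d/\kappa\le q\le \kappa d$ | $\sqrt d/\varepsilon$ |
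| $\kappa d\le q\le\kappa d^2$ | $d\sqrt{\kappa/q}/\varepsilon$ |
| $q\ge\kappa d^2$ | $1/\varepsilon$ |

In the second row, no algorithm breaks the $\sqrt d/\varepsilon$ barrier of Balle et al. In the other rows, a polynomial-time algorithm does. The lower bound covers all private algorithms, including temporal-difference methods and methods whose output is not linear in the features.

Section 2 fixes the model. Section 3 constructs the hard processes, and Section 4 derives the lower bound. Section 5 describes the matching algorithm, whose privacy and utility are analyzed in Sections 6 and 7. Section 8 discusses related work and open questions. All proofs are in the appendices.

## 2 Background

### 2.1 Differential Privacy

Two datasets of $m$ trajectories are *neighbours* if they differ in one trajectory. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP (Dwork et al., 2006) if
$$\mathbb P[\mathcal A(X)\in\Omega]\le e^\varepsilon\,\mathbb P[\mathcal A(X')\in\Omega]+\delta$$
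for all neighbours $X,X'$ and all measurable $\Omega$. This must hold for arbitrary datasets. The statistical assumptions below concern accuracy only. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

### 2.2 Policy Evaluation

A fixed policy induces a Markov reward process on a finite state space $\mathcal S$, with discount $\gamma\in[1/2,1)$ and value function $V$. Each state has a public feature vector $\phi_s\in\mathbb R^d$. A trajectory $x$ has states $s_t$, rewards $r_t$ and returns $F_t=\sum_{t'\ge t}\gamma^{t'-t}r_{t'}$. Let $\mathcal S_x$ be the set of states it visits, and let $p_s=\mathbb P[s\in\mathcal S_x]$. Define
$$G_x=\frac1T\sum_{s\in\mathcal S_x}\phi_s\phi_s^\top,\qquad \Sigma=\mathbb E\,G_x .$$
For a constant $K\ge2$, we consider processes with four properties.

- **(P1)** Trajectories terminate within $T$ steps, and all returns lie in $[0,1]$.
- **(P2)** There is $\theta^*$ with $V(s)=\phi_s^\top\theta^*$ whenever $p_s>0$.
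- **(P3)** $G_x\preceq K\Sigma$ almost surely.
- **(P4)** $I\preceq\Sigma\preceq\kappa I$.

Property (P1) sets the return bound $F_{\max}$ of Balle et al. to one. Property (P3) holds if every reachable state has $p_s\ge1/K$, but it can also hold when trajectories almost never share a state. Taking traces in (P3) shows that $T\ge d/K$. If $\Sigma$ were public, a change of basis would give $\kappa=1$. It is not public, because it depends on the unknown visit probabilities.

The loss of an estimate $\hat V:\mathcal S\to\mathbb R$ is
$$\mathcal L(\hat V)=\frac1T\sum_sp_s\big(\hat V(s)-V(s)\big)^2 .$$
This is the population excess risk of the objective $J_X$ of Balle et al. with weights $1/T$. Writing $\|v\|_M^2=v^\top Mv$, a linear estimate has loss $\|\hat\theta-\theta^*\|_\Sigma^2$.

An algorithm knows $\mathcal S$, the features and the parameters above, and receives $m$ independent trajectories. It is *$\alpha$-accurate* if $\mathcal L(\hat V)\le\alpha^2$ with probability at least $9/10$ on every process satisfying (P1)–(P4). Our bounds are expressed through
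$$\Psi(d,\kappa,q)=1+\min\Big\{(\kappa dq)^{1/4},\ \sqrt d,\ d\sqrt{\kappa/q}\Big\}.$$

## 3 Hard Markov Reward Processes

The value along a trajectory will follow a hidden random walk. The first feature shows this walk plus an unknown combination of the other features, and each of those oscillates at its own frequency. A random walk has little energy at high frequencies. Hence one trajectory measures the coefficients of slow features poorly, and those of fast features very precisely.

Fix $d\ge2$, $T\ge8d$ and $\kappa_1\ge1$. Put $D=d-1$ and
$$h=\Big\lfloor\min\Big\{\frac1{1-\gamma},\frac T2\Big\}\Big\rfloor,\quad Q=\Big\lfloor\frac T{2h}\Big\rfloor,\quad R=3+\ln(D\sqrt{\kappa_1}),\quad \beta^{-2}=1250\ln\frac{200Qd}\varepsilon .$$
These definitions give
$$T/2\le2hQ\le T,\qquad q/6\le Q\le q,\qquad Q(h-1)\ge d,\qquad\gamma^{2h}\ge1/16, \tag{1}$$
and $\gamma^{2h}\le1/e$ whenever $Q\ge2$.

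To keep the state space finite we use a grid width $\eta>0$, sufficiently small in terms of all other parameters, with $1/(8\eta^2)$ an integer. A bar denotes rounding toward zero to a multiple of $\eta$.

### 3.1 Rewards

A trajectory consists of $Q$ episodes, each with steps labelled $l=-h,\dots,h-1$. Each episode has an independent walk $W$, defined as follows.

- For $l<0$, we have $W_l=0$.
- The offset $W_0$ is uniform on $[-1/8,1/8]\cap\eta^2\mathbb Z$.
- Then $h$ increments follow. Each is an independent $\mathcal N(0,\beta^2/h)$ variable rounded to the nearest multiple of $\eta^2$. An increment is *cancelled*, that is, replaced by zero, if its absolute value exceeds $1/4-|W_l|$.

The reward at the last step of the episode is $1/4+W_h$. All other rewards are zero.

Suppose time $t$ is step $l$ of an episode. We write $W(t)$ for the current value of the walk, and set $g_t=\gamma^{h-1-l}\in[1/16,1]$. We let $v_t$ be the return from time $t$ if every episode paid exactly $1/4$.

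### 3.2 Features

Let $O$ be a $Q\times Q$ orthogonal matrix with entries at most $\sqrt{2/Q}$ in absolute value, such as the discrete cosine matrix. Each column $i'$ of $O$ and each frequency $1\le f<h$ define a *mode*. This is the function of time whose value at step $l$ of episode $i$ is
$$\sqrt{2T/h}\;O_{ii'}\sin(\pi fl/h)$$
for $0<l<h$, and zero otherwise. The modes are bounded by $4$ and are orthonormal for the norm $\|\chi\|_T^2=\frac1T\sum_t\chi(t)^2$. List them as $\chi_1,\chi_2,\dots$ in order of increasing frequency. By (1) there are at least $D$ of them.

The process $\mathcal M_{u,\mu}$ has parameters $u\in[0,R]^D$ and $\mu\in(\eta\mathbb Z)^D$ with $\|\mu\|_2\le1$. Define
$$a(\xi)=\max\{1,\sqrt{\kappa_1}\,e^{\xi-R}\},\qquad\|c\|_u^2=\sum_ja(u_j)^2c_j^2 .$$
At the start of a trajectory, draw $\xi_j=u_j+w_j$, where the $w_j$ are independent with density $\cos^2(\pi w/2)$ on $[-1,1]$. Let $n(j)$ be the rank of $\xi_j$ in increasing order. With independent uniform signs, set
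$$A_j=\pm\,a(\xi_j)\,\chi_{n(j)},\qquad Y(t)=W(t)+\sum_j\mu_j\bar A_j(t).$$
The state at time $t$ is $(t,\bar A,Y(t))$, and its feature vector is
$$\phi=\big(v_t+g_tY(t),\ -g_t\bar A_1(t),\ \dots,\ -g_t\bar A_D(t)\big).$$
All components of the state are bounded and lie on fixed grids. So the whole family shares one finite state space and one feature map.

**Lemma 1.** *There is an absolute constant $K_0$ such that, after the features are multiplied by an absolute constant, every $\mathcal M_{u,\mu}$ satisfies (P1)–(P4) with $K=K_0$ and $\kappa=K_0\kappa_1$.*

The random offset prevents any estimate, linear or not, from being accurate for two well-separated values of $\mu$. Write $\mathcal L_{u,\mu}$ for the loss under $\mathcal M_{u,\mu}$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ such that, whenever $\|\mu-\mu'\|_u\le c_0$, every $\hat V$ satisfies*
$$\mathcal L_{u,\mu}(\hat V)+\mathcal L_{u,\mu'}(\hat V)\ge c_0\|\mu-\mu'\|_u^2 .$$

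## 4 Lower Bound Analysis

We first prove a lower bound for a simpler estimation problem, and then turn its data into trajectories.

### 4.1 A Location–Scale Problem

Our tool is a form of the fingerprinting argument (Bun et al., 2014; Cai et al., 2023). It says that a private output responds only weakly to a typical one of many independent parameters.

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_D$ be i.i.d. on a closed interval, with a positive density $\varpi$ on its interior and possibly atoms at its ends. Let $y_{ij}=\lambda_j+w_{ij}$ for $i\le m$. The $w_{ij}$ are independent of each other and of $\lambda$, and have $C^1$ densities with Fisher information at most $\mathcal I$. Run an $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon^2/D$ on the $m$ rows of $y$. Let $\psi_j\in[0,1]$ be a function of its output and of $(\lambda_{j'})_{j'\ne j}$. Then $f(\ell)=\frac1D\sum_j\mathbb E[\psi_j\mid\lambda_j=\ell]$ satisfies*
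$$\sup f-\inf f\le6m\varepsilon\sqrt{\frac{\mathcal I}D\int\frac1\varpi}\,.$$

Fix $1\le k\le D/R^2$ and $\sigma,\tau>0$. A *record* with parameters $(u,\mu)$ consists of $\xi$, drawn as in Section 3.2, together with
$$y_j=\mu_j+\sigma e^{-\xi_j}z_j,\qquad z_j\sim\mathcal N(0,1)\text{ independent}.$$
Under our prior, all $2D$ parameters are independent. Each $\mu_j$ is uniform on $[-4\tau,4\tau]$. Each $u_j$ has density
$$\varpi(u)=\frac1{100}\min\Big\{\frac{ke^u}D,\frac1R\Big\}\quad\text{on }[0,R),$$
and equals $R$ with the remaining probability, which is at least $0.99$.

About $k$ coordinates have noise of order $\sigma$, and privacy forces large errors on them. An algorithm that made smaller errors on the precisely measured coordinates would reveal which coordinates are which. The next lemma shows that the large errors therefore spread to the precise coordinates, even if the output is read by someone who knows $u$.

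**Lemma 4.** *Suppose $\delta\le\varepsilon^2/D$ and $m\varepsilon\le10^{-5}\sqrt k\,\min\{1,\sigma/\tau\}$. Let $\hat\mu$ be any function of $u$ and of the output of an $(\varepsilon,\delta)$-DP algorithm on $m$ independent records. With probability at least $1/4$, there are at least $D/10$ coordinates with $u_j=R$ and $|\hat\mu_j-\mu_j|\ge\tau$.*

These coordinates carry weight $\kappa_1$ in $\|\cdot\|_u^2$. This is how the condition number enters.

### 4.2 From Records to Trajectories

Call $u$ *regular* if its $n$-th smallest entry is at least $\ln(n/k)$ for every $n$. For regular $u$, the noise in a record is small enough to serve as part of the Fourier coefficients of the walk.

**Lemma 5.** *Let $\tau\le1/(4\sqrt D)$ and $\sigma=\frac\beta{40\sqrt Q}\min\{1,Q/k\}$. Under the prior, $u$ is regular with probability at least $0.99$. There is a randomized map from one record to one trajectory, not depending on $(u,\mu)$, with the following property. If $u$ is regular and $m\le d/\varepsilon$, the images of $m$ independent records are within total variation distance $1/50$ of $m$ independent trajectories of $\mathcal M_{u,\bar\mu}$.*

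Combining these lemmas and optimizing over $k$ gives the main result.

**Theorem 6.** *There are absolute constants $c,\alpha_0>0$ for which the following holds. Let $d\ge2$, $T\ge8d$, $K,\kappa\ge K_0$, $\alpha\le\alpha_0$ and $\delta\le\varepsilon^2/d$. There is a finite state space with $d$ features on which every $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm needs*
$$m\ \ge\ \frac{c\,\Psi(d,\kappa/\alpha^2,q)}{\varepsilon\,\ln^{3/2}(d\kappa q/\varepsilon)} .$$

Taking $\kappa=K_0dq$ shows that records of polynomial length cannot make up for having few patients, unless the conditioning is controlled.

**Corollary 7.** *In the setting of Theorem 6, an algorithm that is $\alpha$-accurate regardless of the condition number needs $m=\Omega\big(\sqrt d/(\varepsilon\ln^{3/2}(dq/\varepsilon))\big)$.*

## 5 Algorithm DP-LSG

Our algorithm splits the data into batches and computes the first-visit least-squares estimate on each. It also builds a confidence ellipsoid for each estimate, which is wide in at most $k$ directions and thin in the others. The wide directions differ between batches and are themselves private. We combine the ellipsoids by a matrix geometric mean (the G in the name) and use the result to shape the noise.

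For positive definite matrices, the geometric mean is
$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$
When $n$ is a power of two, $\mathrm{GM}(Z_1,\dots,Z_n)$ denotes the result of applying $\#$ along a balanced binary tree.

The wide directions come from the order in which states are visited. Let $\varphi_t=\phi_{s_t}$ if time $t$ is a first visit, and let $\varphi_t=0$ at repeated visits and after termination. Split $\{1,\dots,T\}$ into at most $L$ intervals of length at most $\lceil T/L\rceil$. The *trace* of an interval $J$ is $\sum_{t\in J}\gamma^{\max J-t}\varphi_t$.

Let $\zeta=c_1\alpha$, where $\alpha\le1$ and $c_1$ is a small absolute constant. Set
$$\Lambda=\ln\frac2\delta,\qquad\ell=6\ln\frac{5\kappa d}\zeta,\qquad n_{\max}=\frac{6000\,\ell\Lambda\sqrt d}\varepsilon,$$
$$b=\Big\lceil8K\ln(100\,d\,n_{\max})+\frac{2K}{\zeta^2}\Big\rceil,\qquad L=\Big\lceil\frac2\zeta\sqrt{\frac{\kappa dq}b}\Big\rceil .$$
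Batch $i$ is assigned a subspace $U_i$. Among the following options, use the one with the smallest $k$.

1. $k=bL$, and $U_i$ is spanned by the traces of the trajectories in the batch.
2. $k=d$, and $U_i=\mathbb R^d$.
3. $k=\lfloor4\kappa d^2/q\rfloor$, and $U_i=\{0\}$.

Then $\dim U_i\le k\le d$. Let $n$ be the least power of two with $n\ge2000\,\ell\Lambda\sqrt{k+1}/\varepsilon$, so that $n\le n_{\max}$. Finally, set
$$\nu^2=\frac{\zeta^2(k+1)}{2\kappa d},\qquad\varsigma=\frac1{125\sqrt{k+1}} .$$
Coordinates of $\mathbb R^{d+1}$ are numbered from $0$, and $\mathbf e_0$ is the first basis vector.

> **Algorithm 1: DP-LSG**
>
> **Input:** $n$ batches of $b$ trajectories, truncated to $T$ steps, with returns clipped to $[0,1]$.
>
> 1. For each batch $i$, let $G_i$ be the average of $G_x$ over the batch.
> 2. If $G_i\not\succeq I/2$, set $\theta_i=0$ and $C_i=\nu^2I$. Otherwise let $P_i$ be the orthogonal projector onto $G_i^{-1/2}U_i$, and set
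> $$\theta_i=G_i^{-1}\frac1{bT}\sum_{x\in\text{batch }i}\sum_t\varphi_tF_t,\qquad C_i=\nu^2I+\zeta^2G_i^{-1/2}P_iG_i^{-1/2}.$$
> 3. Form $Z_i=\begin{pmatrix}1&\theta_i^\top\\\theta_i&C_i+\theta_i\theta_i^\top\end{pmatrix}$ and $Z=\mathrm{GM}(Z_1,\dots,Z_n)$.
> 4. Sample $(y_0,y)\sim\mathcal N(Z\mathbf e_0,\varsigma^2Z)$ and return $\hat\theta=y/y_0$.

The algorithm uses polynomially many matrix products, inverses and square roots.

## 6 Privacy Analysis

Balle et al. use spherical noise whose variance changes slowly between neighbouring datasets. We need the same property for a full covariance matrix. For positive definite $A,B$, let $d_p(A,B)$ be the $\ell_p$ norm of the vector of logarithms of the eigenvalues of $A^{-1}B$. The next two lemmas are known in substance (Brown et al., 2021; Bhatia, 2007), and we include short proofs.

**Lemma 8.** *Suppose $d_2(S,S')$ and $\|v-v'\|_{S'^{-1}}$ are both at most $\varepsilon/(8\Lambda)$. Then for every measurable $\Omega$,*
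$$\mathbb P[\mathcal N(v,S)\in\Omega]\le e^\varepsilon\,\mathbb P[\mathcal N(v',S')\in\Omega]+\delta .$$

**Lemma 9.** *The matrix $Z=\mathrm{GM}(Z_1,\dots,Z_n)$ has the following properties.*

*(a) For invertible $M$, replacing every $Z_i$ by $MZ_iM^\top$ replaces $Z$ by $MZM^\top$.*

*(b) $Z\preceq\frac1n\sum_iZ_i$ and $Z^{-1}\preceq\frac1n\sum_iZ_i^{-1}$.*

*(c) Replacing one $Z_i$ by $Z_i'$ gives a matrix $Z'$ with $d_p(Z,Z')\le d_p(Z_i,Z_i')/n$ for $p\in\{2,\infty\}$.*

Any two batch matrices differ by a matrix of low rank. For this reason the number of batches scales with $\sqrt k$ and not with $\sqrt d$.

**Lemma 10.** *The matrices $Z_i,Z_i'$ built from any two batches satisfy $d_\infty(Z_i,Z_i')\le\ell$ and $d_2(Z_i,Z_i')\le\ell\sqrt{2k+2}$.*

**Theorem 11.** *DP-LSG is $(\varepsilon,\delta)$-differentially private.*

## 7 Utility Analysis

The Markov property makes the residuals $e_t=F_t-V(s_t)$ vary slowly along a trajectory. Set $e_t=0$ after termination. For $t$ in the interval $J$, let $\tilde e_t=e_t-\gamma^{\max J-t}e_{\max J}$. Let $f_x=\frac1T\sum_t\varphi_te_t$.

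**Lemma 12.** *Under (P1)–(P4),*
$$\mathbb E\,\frac1T\sum_t\tilde e_t^2\le\frac{2q}L,\qquad\mathbb Ef_x=0,\qquad\mathbb E\|f_x\|_{\Sigma^{-1}}^2\le K\min\Big\{1,\frac{2d}q\Big\}.$$

The first bound worsens with $q$ and the last improves with it. This explains why the sample complexity rises and then falls. The lemma implies that the batch ellipsoids have the right size.

**Lemma 13.** *Let $\mathcal E$ be the event that $G_i\succeq\Sigma/2$ for all $i$. Then $\mathbb P[\mathcal E]\ge0.99$, and for each $i$,*
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\theta_i-\theta^*\|_\Sigma^2\big]\le2\zeta^2,\qquad\mathbb E\big[\mathbb 1_{\mathcal E}\|\theta_i-\theta^*\|_{C_i^{-1}}^2\big]\le3 .$$

The same proof, applied to a single batch, shows that $O(K\log d+K/\alpha^2)$ trajectories suffice without privacy.

**Theorem 14.** *DP-LSG is $\alpha$-accurate and uses*
$$m=O\Big(\frac{b^{3/2}\ell\Lambda\,\Psi(d,\kappa,q)}\varepsilon\Big)=\tilde O\Big(\frac{K^{3/2}\,\Psi(d,\kappa,q)}{\alpha^3\varepsilon}\Big)$$
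*trajectories, where $\tilde O$ hides powers of $\ln(d\kappa/\alpha\varepsilon\delta)$.*

**Corollary 15.** *Fix $K\ge K_0$ and $\alpha\le\alpha_0$. In the parameter range of Theorem 6, the number of trajectories needed for private $\alpha$-accurate evaluation, in the worst case over state spaces and features, is $\Psi(d,\kappa,q)/\varepsilon$ up to logarithmic factors.*

## 8 Conclusion

Under (P1)–(P4), the requirement of about $\sqrt d/\varepsilon$ trajectories in the analysis of Balle et al. cannot be relaxed when $d/\kappa\le q\le\kappa d$. Outside that range it can be relaxed, but only at a polynomial price in the condition number. This is consistent with the condition-free regression of Brown et al. (2024), which uses at least $d$ records. Fewer than $\sqrt d$ individuals can suffice only because each holds many regression targets. Other work has used private evaluation in actor-critic methods (Lebensold et al., 2019), and has studied private offline learning (Qiao and Wang, 2023) and longitudinal regression (Sopa et al., 2026). We are not aware of an earlier lower bound for private policy evaluation that grows with the condition number.

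The closest work concerns Gaussian means with unknown diagonal covariance. Dagan et al. (2024) obtain a $d^{1/4}$ dependence by treating about $(m\varepsilon)^2$ coordinates separately and adding spherical noise to the rest. Gaucher et al. (2026) prove that this is optimal. They use a prior whose $n$-th largest standard deviation decays like $1/n$, and show that an accurate estimator identifies the noisy coordinates. Lemma 4 follows their plan. It adds that the error lands on the most precisely measured coordinates, even for a decoder who knows the scales. These two additions give the dependence on $\kappa$ and the extension to nonlinear estimates. The embedding in a Markov reward process gives the dependence on $q$.

DP-LSG adopts the wide and thin split of Dagan et al., but in unknown directions that vary between batches. It is an instance of sample-and-aggregate (Nissim et al., 2007) with data-dependent Gaussian noise (Brown et al., 2021). The matrices $Z_i$ are the embedding of Calvo and Oller (1990), and the stability of means of positive definite matrices was used for privacy by Reimherr et al. (2021).

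Our bounds match for fixed $\alpha$ and $K$. The optimal dependence on these two parameters and the exact logarithmic factors remain open. The hard processes also have very large state spaces, so Theorem 6 does not address small tabular problems.

## Appendix A. Properties of the Hard Processes

Orthonormality of the modes gives $\|\sum_jc_jA_j\|_T^2=\sum_ja(\xi_j)^2c_j^2$, and $a(\xi_j)/a(u_j)\in[1/e,e]$. Rounding changes this norm by at most $\eta\sqrt D\,\|c\|_2$. Since $a\ge1$, for small $\eta$ every trajectory satisfies
$$\frac1{2e}\|c\|_u\le\Big\|\sum_jc_j\bar A_j\Big\|_T\le2e\,\|c\|_u\qquad\text{for all }c\in\mathbb R^D. \tag{2}$$

Let $B_l$ be the sum of the first $l$ rounded Gaussian increments of an episode, before any cancellation. Call the episode *calm* if $\max_l|B_l|\le1/24$. This event is independent of $W_0$. In a calm episode nothing is cancelled, because $1/8+3/24\le1/4$. For small $\eta$, the maximal inequality for Gaussian walks gives
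$$\mathbb P[\text{not calm}]\le2\exp\Big(-\frac1{2\cdot25^2\beta^2}\Big)=\frac\varepsilon{100Qd}. \tag{3}$$

**Proof of Lemma 1.** For fixed $\mu$ the state determines $W(t)$, so the process is Markov. The state contains $t$, so no state is repeated. Since $|W|\le1/4$, rewards lie in $[0,1/2]$. They are $2h$ steps apart, so returns are at most $\frac12(1-1/e)^{-1}<1$. This proves (P1).

Given the past, each change of $W$ within an episode is symmetric about zero. Hence
$$V(s_t)=v_t+g_tW(t)=\phi_{s_t}^\top(1,\mu),$$
which is (P2).

Take any $\theta=(\theta_0,\theta')$. Put $c=\theta_0\mu-\theta'$ and $E=\sum_jc_j\bar A_j$. Then $\phi_{s_t}^\top\theta=\theta_0V(s_t)+g_tE(t)$. There are at least $T/4$ steps with $l<0$, and on them $E=0$ and $V\ge1/64$. Using also $V\le1$ and $1/16\le g_t\le1$, we obtain
$$\|\theta\|_{G_x}\le|\theta_0|+\|E\|_T,\qquad|\theta_0|\le128\|\theta\|_{G_x},\qquad\|E\|_T\le16\big(\|\theta\|_{G_x}+|\theta_0|\big).$$
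By (2), $\|\theta\|_{G_x}^2$ is within absolute constant factors of $\theta_0^2+\|c\|_u^2$. This quantity does not depend on $x$, which gives (P3).

The map $\theta\mapsto(\theta_0,c)$ and its inverse have norm at most $2$, and $\|c\|_2\le\|c\|_u\le\sqrt{\kappa_1}\|c\|_2$. This gives (P4) after rescaling. ∎

**Proof of Lemma 2.** Let $\rho=\|\mu-\mu'\|_u$ and $\Delta(t)=\sum_j(\mu_j-\mu_j')\bar A_j(t)\in\eta^2\mathbb Z$. The law of $\bar A$ is the same in both processes. At a state $(t,\bar A,Y)$ reachable in both, the two values differ by $g_t|\Delta(t)|$.

Fix $\bar A$ and $t$ with $\Delta(t)\ne0$, so that $0<l<h$. Conditionally on a calm path $B$, the variable $Y(t)$ is uniform on the grid points of an interval of length $1/4$. Changing $\mu$ to $\mu'$ shifts this interval by $|\Delta(t)|$. An episode is calm with probability at least $1/2$. So the two laws of $Y(t)$ have common mass at least $\frac12(1-4|\Delta(t)|)$.

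Since $(\hat v-v)^2+(\hat v-v')^2\ge(v-v')^2/2$ and $g_t\ge1/16$,
$$\mathcal L_{u,\mu}(\hat V)+\mathcal L_{u,\mu'}(\hat V)\ge\frac1{1024}\,\mathbb E\,\frac1T\sum_t\big(\Delta(t)^2-4|\Delta(t)|^3\big).$$
By (2), $\frac1T\sum_t\Delta(t)^2\ge\rho^2/(4e^2)$. Given $\xi$, the variable $\Delta(t)$ is a sum with independent signs whose squared coefficients total at most $16e^2\rho^2$. Hence $\mathbb E\Delta(t)^4\le3(16e^2\rho^2)^2$, and so $\mathbb E|\Delta(t)|^3=O(\rho^3)$. The claim follows for small enough $c_0$. ∎

## Appendix B. Lower Bound Analysis

**Proof of Lemma 3.** Let $p_{ij}$ be the density of $w_{ij}$, and let $S_{ij}=-p_{ij}'(w_{ij})/p_{ij}(w_{ij})$. These scores are independent and centred, with variance at most $\mathcal I$. The variable $\psi_j$ depends on $\lambda_j$ only through the data, so
$$\frac{\mathrm d}{\mathrm d\ell}\,\mathbb E[\psi_j\mid\lambda_j=\ell]=\sum_i\mathbb E[\psi_jS_{ij}\mid\lambda_j=\ell].$$
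Fix $\ell_0<\ell_1$ and let $H=\mathbb 1_{(\ell_0,\ell_1)}/\varpi$. Integrating gives
$$D\big(f(\ell_1)-f(\ell_0)\big)=\sum_i\mathbb E\,\Xi_i,\qquad\Xi_i=\sum_jH(\lambda_j)S_{ij}\psi_j .$$

Define $\Xi_i'$ by the same formula, with $\psi$ computed from a run in which row $i$ is replaced by zeros. Given $\lambda$, that run is independent of $(S_{ij})_j$. Put $\Gamma^2=D\,\mathcal I\int\varpi^{-1}$. Then $\mathbb E\,\Xi_i'=0$ and $\mathbb E\,\Xi_i'^2\le\Gamma^2$. By Cauchy–Schwarz, $\mathbb E\,\Xi_i^2\le D\Gamma^2$.

The laws of $\Xi_i$ and $\Xi_i'$ satisfy the privacy inequality in both directions. Integrate their tails up to a level $M$, and use the second moments beyond it. For the positive and negative parts this gives
$$\mathbb E(\Xi_i)_+\le e^\varepsilon\,\mathbb E(\Xi_i')_++\delta M+\frac{D\Gamma^2}M,\qquad\mathbb E(\Xi_i)_-\ge e^{-\varepsilon}\,\mathbb E(\Xi_i')_--\delta M-\frac{\Gamma^2}M .$$
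We have $\mathbb E(\Xi_i')_+=\mathbb E(\Xi_i')_-\le\Gamma/2$. Taking $M=D\Gamma/\varepsilon$ yields
$$\mathbb E\,\Xi_i\le(\sinh\varepsilon+4\varepsilon)\Gamma\le6\varepsilon\Gamma .$$
The same bound holds for $-\Xi_i$. Sum over $i$ and divide by $D$. ∎

**Proof of Lemma 4.** Define $\tilde\mu_j$ as the $j$-th coordinate of the estimate when the decoder is given $u$ with its $j$-th entry replaced by $R$. The data are left unchanged. Then $\tilde\mu_j=\hat\mu_j$ whenever $u_j=R$. Let
$$\psi_j=\mathbb 1\{|\tilde\mu_j-\mu_j|\ge\tau\},\qquad f(\ell)=\frac1D\sum_j\mathbb E[\psi_j\mid u_j=\ell].$$

*Step 1: the error is large on noisy coordinates.* Condition on $u$ and on the vectors $\xi$ of all records, and let $J=\{j:u_j\le1\}$. For $j\in J$, each observation of $\mu_j$ has Gaussian noise with Fisher information at most $e^4/\sigma^2$.

If $J$ is nonempty, apply Lemma 3 to these coordinates and to the indicators of $\tilde\mu_j>0$. The other coordinates are treated as internal randomness of the algorithm. It follows that the function $\bar f(\ell)=\frac1{|J|}\sum_{j\in J}\mathbb P[\tilde\mu_j>0\mid\mu_j=\ell]$ varies by at most $360\,m\varepsilon\tau/(\sigma\sqrt{|J|})$.

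A wrong sign together with $|\mu_j|\ge\tau$ forces $\psi_j=1$. So the conditional expectation of $\sum_{j\in J}\psi_j$ is at least
$$\frac{|J|}{8\tau}\int_\tau^{4\tau}\big(1-\bar f(\ell)+\bar f(-\ell)\big)\,\mathrm d\ell\ \ge\ \frac38\Big(|J|-\frac{360\,m\varepsilon\tau}\sigma\sqrt{|J|}\Big).$$
Since $kR^2\le D$ and $R\ge3$, the density on $[0,1]$ is $ke^u/(100D)$. Thus $\mathbb E|J|\ge k/100$. Take expectations, use $\mathbb E\sqrt{|J|}\le\sqrt{\mathbb E|J|}$, and divide by $\mathbb E|J|$. This gives
$$\frac{\int_0^1f\varpi}{\int_0^1\varpi}\ \ge\ \frac38\Big(1-\frac{3600\,m\varepsilon\tau}{\sigma\sqrt k}\Big)\ \ge\ 0.36 .$$
Hence $\sup f\ge0.36$.

*Step 2: the error spreads.* Now regard the $m$ vectors $\xi$ as the private data. Consider the procedure that draws $\mu$ and the Gaussian noise, forms the records, runs the algorithm, and outputs the result together with $\mu$. It is $(\varepsilon,\delta)$-DP. Each $\psi_j$ is a function of its output and of $(u_{j'})_{j'\ne j}$.

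The density $\cos^2(\pi w/2)$ has Fisher information $\pi^2$. Also,
$$\int\varpi^{-1}\le100(D/k+R^2)\le200D/k .$$
By Lemma 3, $f$ varies by at most $270\,m\varepsilon/\sqrt k\le0.003$. Therefore $f(R)\ge1/3$.

The fraction of coordinates with $u_j=R$ and $\psi_j=1$ thus has expectation at least $0.33$. It is at least $1/10$ with probability at least $0.23/0.9>1/4$. ∎

**Proof of Lemma 5.** Daniels' (1945) inequality states that an empirical distribution function exceeds $\lambda$ times the true one somewhere with probability at most $1/\lambda$. For $x<R$ we have $\mathbb P[u_j\le x]\le ke^x/(100D)$. So, with probability at least $0.99$, for every $x<R$ at most $ke^x$ entries of $u$ lie in $[0,x]$. Since $R\ge\ln D$, this implies regularity.

Consider an unrounded walk $B^\circ$ with $h$ increments of law $\mathcal N(0,\beta^2/h)$. Its bridge $B_l^\circ-(l/h)B_h^\circ$ is independent of $B_h^\circ$. The covariance of the bridge is $\beta^2/h$ times the inverse of the second-difference matrix on $\{1,\dots,h-1\}$. That matrix has eigenvectors $\sin(\pi fl/h)$ and eigenvalues $4\sin^2(\pi f/2h)$.

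Hence the bridges of $Q$ independent episodes have independent centred Gaussian coefficients in the basis $(\chi_n)$. Mode $n$ has frequency $f=\lceil n/Q\rceil$. Using $T\le4hQ$, its standard deviation is
$$\omega_n=\frac\beta{2\sqrt{hT}\,\sin(\pi f/2h)}\ \ge\ \frac\beta{2\pi f\sqrt Q}\ \ge\ \frac\beta{4\pi\sqrt Q}\min\{1,Q/n\}.$$

Given a record, draw the signs, form $A$, and compute $\sum_jy_jA_j$. This equals $\sum_j\mu_jA_j$ plus independent Gaussian noise of standard deviation $\sigma a(\xi_j)e^{-\xi_j}$ on each mode $n(j)$.

If $u$ is regular, then $e^{-\xi_j}\le e\min\{1,k/n(j)\}$. By the choice of $R$, we also have $a(\xi)e^{-\xi}\le\max\{e^{-\xi},1/D\}$. Therefore
$$\sigma a(\xi_j)e^{-\xi_j}\le\frac{e\beta}{40\sqrt Q}\min\Big\{1,\frac Qk\Big\}\min\Big\{1,\frac k{n(j)}\Big\}\le\omega_{n(j)} .$$

The map now adds independent Gaussian noise to bring the variance of every mode up to $\omega_n^2$. It adds nothing to a mode whose variance is already larger. In each episode it also adds $l/h$ times an independent $\mathcal N(0,\beta^2)$ variable. For regular $u$, the result is exactly $B^\circ+\sum_j\mu_jA_j$, with $B^\circ$ independent of $A$.

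Finally, the map rounds the increments of this path to multiples of $\eta^2$ and adds the uniform offsets. It uses the result as $Y$, and outputs the states $(t,\bar A,Y(t))$. The reward of an episode is $1/4$ plus the value of its path at $l=h$, where all modes vanish. If this does not give a valid trajectory on $\mathcal S$, the map outputs a fixed one.

The vector $B^\circ$ is a nondegenerate Gaussian on the steps $1\le l\le h$. So replacing the shift $\sum_j\mu_jA_j$ by $\sum_j\bar\mu_j\bar A_j$ costs a total variation distance that tends to zero with $\eta$, uniformly in the parameters. The new shift lies in $\eta^2\mathbb Z$ and therefore commutes with the rounding. After this replacement, the output coincides with a trajectory of $\mathcal M_{u,\bar\mu}$ whenever all episodes are calm. By (3), the distance for $m\le d/\varepsilon$ trajectories is at most $1/100$ plus a term that vanishes with $\eta$. ∎

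**Proof of Theorem 6.** We may assume $m\le d/\varepsilon$. Set
$$\kappa_1=\kappa/K_0,\qquad\alpha_0=c_0^{3/2}/80,\qquad\tau=\frac{10\alpha}{\sqrt{c_0\kappa_1D}},$$
and take $\eta\le\tau/2$. Every $\mu$ in the cube $[-4\tau,4\tau]^D$ has $\|\mu\|_2\le1$, and any two points of the cube are within $c_0$ in $\|\cdot\|_u$. By Lemma 2, grid points $\mu,\mu'$ of the cube satisfy
$$\mathcal L_{u,\mu}(\hat V)\le\alpha^2\ \text{ and }\ \mathcal L_{u,\mu'}(\hat V)\le\alpha^2\quad\Longrightarrow\quad\|\mu-\mu'\|_u^2\le\frac{2\alpha^2}{c_0}=\frac{\kappa_1D\tau^2}{50}. \tag{4}$$

*The constant term.* Take $u=(R,\dots,R)$ and the grid points obtained by rounding two opposite corners of the cube. By (4), no estimate is accurate for both. Group privacy then gives $0.9\le e^{m\varepsilon}(0.1+m\delta)$. Since $\delta\le\varepsilon$, this forces $m\varepsilon>1/4$.

*The main term.* Fix $1\le k\le D/R^2$ and draw $(u,\mu)$ from the prior. Convert $m$ records into trajectories by Lemma 5 and run the algorithm. The combined procedure is $(\varepsilon,\delta)$-DP. By Lemmas 1 and 5, its output satisfies $\mathcal L_{u,\bar\mu}(\hat V)\le\alpha^2$ with probability at least $0.87$.

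Let $\hat\mu$ be the grid point $\mu'$ of the cube that minimizes $\mathcal L_{u,\mu'}(\hat V)$. On the event just described, (4) gives $\|\hat\mu-\bar\mu\|_u^2\le\kappa_1D\tau^2/50$. The event in Lemma 4 would instead give
$$\|\hat\mu-\bar\mu\|_u^2\ge\kappa_1\cdot\frac D{10}\cdot\frac{\tau^2}4 .$$
The two events are disjoint, and $0.87+1/4>1$. So the hypothesis of Lemma 4 on $m$ must fail.

Write $\bar\kappa=\kappa/\alpha^2$. Substituting $\sigma$ and $\tau$, and using $q/6\le Q\le q$, we get an absolute constant $c'>0$ with
$$m\varepsilon\ge c'\beta\,\Upsilon(k),\qquad\Upsilon(k)=\min\Big\{\sqrt k,\ \sqrt{\bar\kappa dk/q},\ \sqrt{\bar\kappa dq/k}\Big\}.$$

*The choice of $k$.* Let $k_*=\min\{d,\sqrt{\bar\kappa dq}\}$. If $\bar\kappa q\le d$, then $\Upsilon(k_*)=(\bar\kappa dq)^{1/4}$. Otherwise $\Upsilon(k_*)=\min\{\sqrt d,\ d\sqrt{\bar\kappa/q}\}$. In both cases $\Upsilon(k_*)=\Psi(d,\bar\kappa,q)-1$.

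If $k_*\ge2R^2$, then $k=k_*/(2R^2)$ is admissible and $\Upsilon(k)\ge\Upsilon(k_*)/(\sqrt2R)$. If $k_*<2R^2$, then $\Upsilon(k_*)\le\sqrt2R$. Together with $m\varepsilon>1/4$, either case gives
$$m\varepsilon=\Omega\big(\beta\,\Psi(d,\bar\kappa,q)/R\big).$$
Finally, $R/\beta=O(\ln^{3/2}(d\kappa q/\varepsilon))$. ∎

## Appendix C. Privacy Analysis of DP-LSG

**Proof of Lemma 8.** Let $\varepsilon_0=\varepsilon/(8\Lambda)\le1/8$. After an affine change of variables, the second law is $\mathcal N(0,I)$ and the first is $\mathcal N(v,\mathrm{diag}(e^{l_j}))$, with $\|v\|_2,\|l\|_2\le\varepsilon_0$. At the point $(v_j+e^{l_j/2}z_j)_j$, where $z$ is standard Gaussian, the log density ratio is
$$\frac{\|v\|_2^2}2+\frac12\sum_j(e^{l_j}-1-l_j)+\sum_jv_je^{l_j/2}z_j+\sum_j\frac{e^{l_j}-1}2(z_j^2-1).$$

The first two terms total at most $\varepsilon_0^2\le\varepsilon/64$. The third exceeds $\sqrt{2\Lambda}\,e^{1/16}\varepsilon_0\le\varepsilon/4$ with probability at most $\delta/2$.

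Call the last term $N$. Since $\mathbb Ee^{s(z_j^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, we have $\mathbb Ee^{N/(4\varepsilon_0)}\le e^{1/8}$. So $N$ exceeds $4\varepsilon_0(\Lambda+1/8)\le9\varepsilon/16$ with probability at most $\delta/2$.

The log ratio is therefore at most $\varepsilon$ outside an event of probability $\delta$, which proves the claim. ∎

**Proof of Lemma 9.** The operation $\#$ is symmetric, commutes with congruence and with inversion, and satisfies $A\#B\preceq(A+B)/2$ (Bhatia, 2007, Chapter 4). Induction along the tree gives (a) and (b).

For (c), it is enough to show that $d_p(A\#B,A\#B')\le\frac12d_p(B,B')$. By congruence we may take $A=I$. The left side is then the $\ell_p$ norm of the log-eigenvalues of $B^{-1/2}B'^{1/2}$. The right side is the $\ell_p$ norm of its log-singular values. Weyl's majorant theorem (Bhatia, 1997, Chapter II) states that the logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. This implies the inequality. ∎

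**Proof of Lemma 10.** A least-squares fit has norm at most that of its targets. So $\|\theta_i\|_{G_i}\le1$, and hence $\|\theta_i\|_2\le\sqrt2$. Also $\nu\le\zeta\le1$ and $\nu^2I\preceq C_i\preceq3I$.

Let $Z_\circ=\mathrm{diag}(1,\nu^2I)$. Then
$$Z_\circ^{-1/2}Z_iZ_\circ^{-1/2}=M\,\mathrm{diag}(1,C_i/\nu^2)\,M^\top,\qquad M=\begin{pmatrix}1&0\\\theta_i/\nu&I\end{pmatrix}.$$
Both $M$ and $M^{-1}$ have norm at most $3/\nu$. Hence $(\nu/3)^2Z_\circ\preceq Z_i\preceq(3/\nu)^4Z_\circ$, and likewise for $Z_i'$. It follows that $d_\infty(Z_i,Z_i')\le6\ln(3/\nu)\le\ell$.

The matrix $Z_i-\mathrm{diag}(0,\nu^2I)$ has rank at most $k+1$. So $Z_i-Z_i'$ has rank at most $2k+2$, and at most that many eigenvalues of $Z_i^{-1}Z_i'$ differ from one. This gives the bound on $d_2$. ∎

**Proof of Theorem 11.** Neighbouring datasets differ in one batch. By Lemmas 9(c) and 10,
$$d_2(Z,Z')\le\frac{\ell\sqrt{2k+2}}n\le\frac\varepsilon{8\Lambda},\qquad d_\infty(Z,Z')\le\frac\ell n\le1 .$$
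Lemma 9(b) gives $Z'_{00}\le1$. Therefore
$$\|(Z-Z')\mathbf e_0\|_{(\varsigma^2Z')^{-1}}\le\frac1\varsigma\,\big\|Z'^{-1/2}ZZ'^{-1/2}-I\big\|\,\sqrt{Z'_{00}}\le\frac{2\ell}{n\varsigma}\le\frac\varepsilon{8\Lambda}.$$
By Lemma 8, releasing $(y_0,y)$ is $(\varepsilon,\delta)$-DP. The output is a function of this vector. ∎

## Appendix D. Utility Analysis of DP-LSG

**Proof of Lemma 12.** Let $\mathbb E_t$ denote expectation given the history up to and including $s_t$. The temporal-difference errors $\Delta_t=r_t+\gamma V(s_{t+1})-V(s_t)$ are martingale differences, and $e_t=\Delta_t+\gamma e_{t+1}$. Consequently
$$\mathbb E_te_t=0,\qquad\mathbb E_t\Delta_t^2=\mathbb E_t\big[e_t^2-\gamma^2e_{t+1}^2\big].$$
Summing the second identity and using $|e_t|\le1$ gives
$$\sum_t\mathbb E\Delta_t^2\le1+(1-\gamma^2)T\le2q,\qquad\mathbb E_t\sum_{t'\ge t}\gamma^{t'-t}\Delta_{t'}^2\le2. \tag{5}$$

For $t\in J$ we have $\tilde e_t=\sum_{t\le t'<\max J}\gamma^{t'-t}\Delta_{t'}$. Each $\Delta_{t'}$ appears in at most $|J|-1\le T/L$ of these sums. Orthogonality and (5) give the first claim.

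The vector $\varphi_t$ is determined by the history up to $s_t$, so $\mathbb Ef_x=0$. Cauchy–Schwarz gives $f_xf_x^\top\preceq G_x\preceq K\Sigma$, and so $\|f_x\|_{\Sigma^{-1}}^2\le K$.

For the remaining bound, write $Tf_x=\sum_{t'}\Delta_{t'}\sum_{t\le t'}\gamma^{t'-t}\varphi_t$. This is a sum of martingale differences. By Cauchy–Schwarz and (5),
$$T^2\,\mathbb E\|f_x\|_{\Sigma^{-1}}^2\le\frac1{1-\gamma}\,\mathbb E\sum_t\|\varphi_t\|_{\Sigma^{-1}}^2\sum_{t'\ge t}\gamma^{t'-t}\Delta_{t'}^2\le\frac{2dT}{1-\gamma}.$$
If $(1-\gamma)T\ge1$, this gives $\mathbb E\|f_x\|_{\Sigma^{-1}}^2\le4d/q\le2Kd/q$. Otherwise $q\le2$, and the bound $K$ already suffices. ∎

**Proof of Lemma 13.** We use the matrix Chernoff bound (Tropp, 2012). Consider $b$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $K$. The smallest eigenvalue of their average is below $1/2$ with probability at most $de^{-b/(8K)}$. Applying this to $\Sigma^{-1/2}G_x\Sigma^{-1/2}$, with a union bound over batches, gives $\mathbb P[\mathcal E]\ge0.99$.

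On $\mathcal E$, let $w=G_i^{1/2}(\theta_i-\theta^*)$. By (P2), $w=G_i^{-1/2}\frac1b\sum_xf_x$, where the sum is over the batch. Lemma 12 and $b\ge2K/\zeta^2$ give
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|w\|_2^2\big]\le\zeta^2\min\{1,2d/q\}. \tag{6}$$
Since $\Sigma\preceq2G_i$, this proves the first inequality.

We next show that $\mathbb E[\mathbb 1_{\mathcal E}\|(I-P_i)w\|_2^2]\le\nu^2$ under each option.

1. The vector $f_x-\frac1T\sum_t\varphi_t\tilde e_t$ is a combination of traces, so it lies in $U_i$. Hence
$$\|(I-P_i)w\|_2^2\le\Big\|G_i^{-1/2}\frac1{bT}\sum_{x,t}\varphi_t\tilde e_t\Big\|_2^2\le\frac1{bT}\sum_{x,t}\tilde e_t^2 .$$
The expectation of the right side is at most $2q/L$. This is at most $\nu^2$ by the choice of $L$.
2. Here $P_i=I$.
3. Here $\nu^2\ge2\zeta^2d/q$, and (6) applies.

Finally, $C_i=MM^\top$ for the block matrix $M=[\,\nu I,\ \zeta G_i^{-1/2}P_i\,]$. The error $\theta_i-\theta^*$ is the image under $M$ of the vector $\big(G_i^{-1/2}(I-P_i)w/\nu,\ P_iw/\zeta\big)$. Using $G_i\succeq I/2$, we obtain
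$$\|\theta_i-\theta^*\|_{C_i^{-1}}^2\le\frac{2\|(I-P_i)w\|_2^2}{\nu^2}+\frac{\|w\|_2^2}{\zeta^2}.$$
Taking expectations on $\mathcal E$ gives the second inequality. ∎

**Proof of Theorem 14.** Write $\vartheta_i=\theta_i-\theta^*$. By Lemma 13 and Markov's inequality, with probability at least $0.97$ the event $\mathcal E$ holds and
$$\frac1n\sum_i\|\vartheta_i\|_\Sigma^2\le200\zeta^2,\qquad\frac1n\sum_i\|\vartheta_i\|_{C_i^{-1}}^2\le300 .$$
Fix such data.

Let $M=\begin{pmatrix}1&0\\-\theta^*&I\end{pmatrix}$. The matrix $\tilde Z_i=MZ_iM^\top$ has the same form as $Z_i$, with $\vartheta_i$ in place of $\theta_i$. By Lemma 9(a), $\tilde Z=MZM^\top$ is the geometric mean of the $\tilde Z_i$. Since $M^\top\mathbf e_0=\mathbf e_0$,
$$(y_0,\ y-y_0\theta^*)\sim\mathcal N(\tilde Z\mathbf e_0,\varsigma^2\tilde Z).$$
Write $\tilde Z=\begin{pmatrix}z_0&z^\top\\z&S\end{pmatrix}$.

*The denominator.* We have $(\tilde Z_i^{-1})_{00}=1+\|\vartheta_i\|_{C_i^{-1}}^2$. Lemma 9(b) then gives
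$$1\ge z_0\ge1/(\tilde Z^{-1})_{00}\ge1/301 .$$
Since $y_0\sim\mathcal N(z_0,\varsigma^2z_0)$ and $\varsigma\le1/125$, we have $y_0\ge1/602$ with probability at least $0.99$.

*The numerator.* Positivity of $\tilde Z$ and Lemma 9(b) give
$$zz^\top\preceq S\preceq\frac1n\sum_i\big(C_i+\vartheta_i\vartheta_i^\top\big).$$
Now use $\Sigma\preceq\kappa I$, $\Sigma\preceq2G_i$ and $\operatorname{rank}P_i\le k$. They yield
$$\|z\|_\Sigma^2\le\kappa\nu^2+202\zeta^2\le203\zeta^2,$$
$$\varsigma^2\operatorname{Tr}(\Sigma S)\le\varsigma^2\big(\kappa d\nu^2+2k\zeta^2+200\zeta^2\big)\le\zeta^2 .$$
By Markov's inequality, $\|y-y_0\theta^*\|_\Sigma\le25\zeta$ with probability at least $0.99$.

Altogether, $\|\hat\theta-\theta^*\|_\Sigma\le602\cdot25\,\zeta$ with probability at least $0.95$. This is at most $\alpha$ for small enough $c_1$.

It remains to count trajectories. Since $1/\zeta\le\sqrt b$, we have $bL\le3b\sqrt{\kappa dq}$. Hence $\sqrt{k+1}\le2\sqrt b\,\Psi(d,\kappa,q)$, and
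$$m=bn=O\big(b^{3/2}\ell\Lambda\,\Psi(d,\kappa,q)/\varepsilon\big).\qquad∎$$
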